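# Grokking at Singular Interpolators: Kernel Collapse and a Dataset-Size Law for the Weight-Decay Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamical theories of grokking describe a slow drift along a smooth manifold of interpolators. We show that smoothness generally fails where this drift ends in exact generalization, and we develop the theory at such singular points. For every analytic network and almost every training set of size $N$, a nonzero, locally norm-minimal interpolator has zero population risk if its population Gram matrix has rank below $N$, and positive risk if the rank exceeds $N$. Outside the boundary case, exact generalization therefore requires a singular training kernel. We derive the slow limit of heavy-ball training with no rank assumption. At a generalizing limit with a Lagrange multiplier, the approach has a well-defined rate and runs along the population-null directions. For wide two-layer bilinear models we compute this rate from any full-rank initialization: the risk decays as $e^{-4(1-\varrho)\tau+o(\tau)}$ on the weight-decay clock, where $\varrho$ is the norm of the best dual certificate. For Gaussian measurements this gives an explicit dataset-size law, in which the grokking time diverges as $(N-N_c)^{-1}$.

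## 1 Introduction

A network trained with weak weight decay may fit its data almost at once and find the underlying rule much later (Power et al., 2022). This *grokking* delay grows as the weight decay is reduced. It also grows sharply as the training set shrinks.

The dependence on weight decay is well understood. Boursier et al. (2025) showed that, as the weight decay $\lambda$ tends to zero, training interpolates and then minimizes the norm along the interpolation manifold. Kim (2026a) solved linear models under heavy-ball training with step size $\eta$ and momentum $\beta$. There, iteration $k$ corresponds to the slow time $\tau=\eta\lambda k/(1-\beta)$, and the rate does not depend on the sample size $N$. The slow part of the risk lives in the *grokking subspace*
$$\mathcal S=\operatorname{Ker}G_N\cap(\operatorname{Ker}G_{\rm pop})^\perp ,$$
where $G_N$ and $G_{\rm pop}$ are the empirical and population Gram matrices. Both papers treat nonlinear networks under a constant-rank hypothesis on the training Jacobian.

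We ask what happens when the network actually learns the rule. We find that the grokking subspace has to disappear and that the constant-rank hypothesis fails. The final approach runs along $\operatorname{Ker}G_{\rm pop}$, which has no effect on the risk of a linear model.

Our contributions are:

- **A rank criterion for exact generalization**, valid for all analytic networks (Theorem 1). Outside a boundary case, it shows that constant rank cannot hold along the whole passage from memorization to a generalizing norm minimizer (Corollary 2).
- **The slow limit of discrete heavy-ball training** on an arbitrary analytic interpolation set, singular or not (Theorem 4).
- **The clock at a singular limit.** The distance has an exponential rate, and the risk is at most quartic in the distance. When the kernel collapses quadratically, the rate solves a nonlinear eigenvalue problem (Theorem 5).
- **An exact dataset-size law** for two-layer bilinear models, with the regularity conditions proved rather than assumed (Theorems 6 and 7). For an $n\times n$ target of rank $s\ll n$ and Gaussian measurements, the time to reach risk $\varepsilon$ is
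$$k_{\rm grok}(\varepsilon)\approx\frac{1-\beta}{4\eta\lambda}\cdot\frac{\log(1/\varepsilon)}{1-2/\sqrt{N/(sn)-2}},\qquad N>6sn .$$

**Scope.** We consider squared loss, full-batch training, noiseless analytic targets, and inputs with a density. ReLU networks and discrete tasks such as modular addition are not covered. Limits are taken in the order $\lambda\to0$, then $\varepsilon\to0$, and, in Theorem 7 only, $n\to\infty$.

## 2 Setup: Analytic Networks and Kernel Geometry

### 2.1 Model, Loss, and Optimizer

Let $\mathcal X\subseteq\mathbb R^d$ be open and connected, and let $\mu$ be a probability measure on $\mathcal X$ with a density. The network $f:\mathcal X\times\mathbb R^P\to\mathbb R$ and the target $y_\star:\mathcal X\to\mathbb R$ are real analytic. Put $e_\theta=f(\cdot\,;\theta)-y_\star$. We assume that $\theta\mapsto e_\theta$ is a $C^2$ map into $L^2_\mu$, which is automatic if $\mu$ has compact support in $\mathcal X$.

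The inputs $x_1,\dots,x_N$ are i.i.d. from $\mu$, and the target is fixed before they are drawn. Define
$$F(\theta)=N^{-1/2}\big(e_\theta(x_i)\big)_{i\le N},\qquad \mathcal L_N=\tfrac12\|F\|^2,\qquad \mathcal L_{\rm pop}=\tfrac12\|e_\theta\|_{L^2_\mu}^2 .$$
Training is heavy ball with coupled weight decay, with $\beta\in[0,1)$ and $v_0=0$:
$$v_{k+1}=\beta v_k-\eta\big(\nabla\mathcal L_N(\theta_k)+\lambda\theta_k\big),\qquad\theta_{k+1}=\theta_k+v_{k+1}.\tag{1}$$
One step advances the slow time by $h=\eta\lambda/(1-\beta)$.

### 2.2 Gram Matrices and Interpolators

Let $J=DF$, and set
$$G_N=J^\top J,\qquad K_N=JJ^\top,\qquad G_{\rm pop}=\mathbb E_\mu[\nabla_\theta f\,\nabla_\theta f^\top],\qquad r(\theta)=\operatorname{rank}G_{\rm pop}(\theta).$$
By analyticity, $\operatorname{Ran}G_{\rm pop}$ is the span of all the gradients $\nabla_\theta f(x;\theta)$. Hence $\dim\mathcal S=r-\operatorname{rank}J$.

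The *interpolators* form the set $\mathcal M=\{F=0\}$. The *generalizers* form the subset $\mathcal G=\{e_\theta\equiv0\}$. An interpolator is *regular* if the training kernel $K_N$ is invertible there, and *singular* otherwise. A *norm minimizer* is a nonzero local minimizer of $\|\theta\|$ on $\mathcal M$.

A nonzero analytic function vanishes only on a null set. This gives the *fresh-sample facts*: for fixed $\theta$ and almost every $x$,

- $e_\theta(x)\ne0$ unless $\theta\in\mathcal G$;
- $\nabla_\theta f(x;\theta)$ avoids any fixed subspace that does not contain $\operatorname{Ran}G_{\rm pop}(\theta)$.

In particular, $\operatorname{rank}J(\theta)=\min(N,r(\theta))$ almost surely at a fixed $\theta$. These facts do not apply directly to trained parameters, which depend on the sample.

### 2.3 Tools from Analytic Geometry

For $\theta\in\mathcal M$, let $T_\theta$ be the orthogonal complement of all limits of $\nabla\mathcal L_N/\|\nabla\mathcal L_N\|$ along sequences of noncritical points tending to $\theta$. Let $\Pi_\theta$ be the projection onto $T_\theta$. Approaching $\theta$ along the eigenvectors of $G_N$ shows that $T_\theta\subseteq\operatorname{Ker}J(\theta)$. Equality holds at regular points.

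We use four classical results. For (A1)–(A3) see Bierstone and Milman (1988). For (A4) see Kurdyka and Parusiński (1994) and Loi (1998).

- **(A1)** An analytic set is a countable union of connected analytic submanifolds. For the zero set of a nonzero analytic function on a connected manifold, these have smaller dimension than the manifold.
- **(A2)** Every point in the closure of a subanalytic set is the endpoint of an analytic arc in the set. A subanalytic function of $t>0$ that tends to $0$ with $t$ is $O(t^\gamma)$ for some $\gamma>0$.
- **(A3)** If $\Phi$ is analytic, then near any point of $\{\Phi=c\}$ one has $|\Phi-c|^\omega\le C\|\nabla\Phi\|$ for some $\omega\in[\frac12,1)$. As a consequence, an analytic gradient flow converges to any accumulation point that it has.
- **(A4)** (Thom's condition.) $\mathcal M$ has a locally finite partition into subanalytic $C^1$ manifolds, called strata, whose tangent space at each $\theta$ lies in $T_\theta$.

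The map $\theta\mapsto\Pi_\theta$ is subanalytic, and in particular Borel.

## 3 Exact Generalization and Kernel Collapse

### 3.1 The Rank Criterion

**Theorem 1 (Rank criterion).** *Almost surely, the following hold for all parameters simultaneously.*

*(i) Every interpolator with $r(\theta)<N$ is a generalizer.*

*(ii) Every generalizing norm minimizer has $r(\theta)\le N$. Those with $\mathcal S(\theta)=\{0\}$ are dense among the generalizing norm minimizers.*

*Proof.* (i) Call $Z\subseteq\mathbb R^P$ *safe* if $Z\cap\mathcal M\subseteq\mathcal G$ almost surely. Countable unions of safe sets are safe.

We first show, by induction on $N$, that an analytic submanifold $Z$ of dimension $j<N$ is safe. The set $Z\setminus\mathcal G$ has countably many components. Almost surely, $\theta\mapsto e_\theta(x_N)$ vanishes identically on none of them. Its zero set in $Z\setminus\mathcal G$ is then a countable union of manifolds of dimension below $j$, and is empty if $j=0$. These manifolds depend only on $x_N$, so they are safe for the other $N-1$ samples. Fubini's theorem applies because the failure event is $\sigma$-compact.

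Next we show, by induction on $\dim Z$, that $Z\cap\{r<N\}$ is safe for every connected analytic submanifold $Z$. Let $j$ be the maximal rank of the differential of $\theta\mapsto e_\theta$ along $Z$. Choose $j$ fixed inputs at which the outputs have independent differentials at some point of $Z$. By (A1) and induction, we may discard the set where these differentials are dependent.

If $j\ge N$, no point with $r<N$ remains. Suppose $j<N$. Near each remaining point the $j$ outputs form a submersion, and by maximality of $j$ the function $e_\theta$ is constant along its connected fibres. Every error function in this neighborhood therefore occurs on a $j$-dimensional slice, which is safe. Countably many such neighborhoods suffice. Taking $Z=\mathbb R^P$ proves (i).

(ii) The norm has countably many local minimum values on $\mathcal G$, since each is the minimum over a rational ball. For each such value $c>0$, choose a countable dense subset of $\mathcal G\cap\{\|\theta\|=c\}$. The union $\mathcal Z$ of these sets does not depend on the sample.

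By the fresh-sample facts, almost surely every $\theta\in\mathcal Z$ satisfies one of two alternatives. Either $r(\theta)\le N$ and $\mathcal S(\theta)=\{0\}$, or $r(\theta)>N$ and $\theta$ together with the rows of $J(\theta)$ is linearly independent. In the second case the Lagrange condition fails at a regular point, so $\theta$ is not a norm minimizer.

A generalizing norm minimizer is a local minimizer on $\mathcal G$. It is therefore a limit of points of $\mathcal Z$ of the same norm. These points are eventually norm minimizers themselves, so they satisfy the first alternative. Lower semicontinuity of the rank finishes the proof. ∎

In particular, $\mathcal S=\{0\}$ at every generalizing norm minimizer that is isolated up to orthogonal symmetries of the network.

**Remark (Linear models).** If $f$ is linear in $\theta$, then $r$ is constant. For $r\le N$ there is no grokking subspace. For $r>N$, a nonzero target fixed in advance is almost surely not recovered by norm minimization. Delayed exact recovery thus needs a model whose tangent features change.

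### 3.2 Failure of the Constant-Rank Hypothesis

Call a connected, relatively open set $\mathcal M_0\subseteq\mathcal M$ *Morse–Bott* if it is a manifold with tangent spaces $\operatorname{Ker}J$. This holds whenever $J$ has constant rank near $\mathcal M_0$.

**Corollary 2 (Constant rank excludes complete grokking).** *Almost surely, every Morse–Bott set $\mathcal M_0$ satisfies one of the following.*

*(a) $\mathcal M_0\subseteq\mathcal G$, so there is no delay.*

*(b) Every norm minimizer in $\mathcal M_0$ with $r\ne N$ has positive population risk.*

*Proof.* The rank $j$ of $J$ is constant on $\mathcal M_0$. If $j=N$, then $r\ge N$ on $\mathcal M_0$, and Theorem 1(ii) gives (b).

Suppose $j<N$. Near any point, $\mathcal M_0$ coincides with the interpolation set $\mathcal M_I$ of a subsample $I$ of size $j$ with independent gradients. Take $i\notin I$ and condition on the subsample. Almost surely $e_\theta(x_i)\neq0$ on a countable dense subset of $\mathcal M_I\setminus\mathcal G$. Hence any relatively open subset of $\mathcal M_I$ contained in $\mathcal M$ lies in $\mathcal G$. There are finitely many $I$, so (a) holds. ∎

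The training kernel alone also carries information about the error.

**Proposition 3 (Singular points fit derivatives).** *Almost surely, for all $\theta\in\mathcal M$ and $\nu\in\operatorname{Ker}K_N(\theta)$,*
$$\nu_i\,\nabla_xe_\theta(x_i)=0\qquad(i=1,\dots,N).$$
*In particular, if $f$ and $y_\star$ are affine in $x$, every singular interpolator is a generalizer.*

*Proof.* Write $X=(x_1,\dots,x_N)$. By (A1), the set $\{(\theta,X):F=0\}$ is a countable union of manifolds. By Sard's theorem, almost every $X$ is a regular value of the projection from each of them. For such $X$, any $\theta\in\mathcal M$ and any perturbation $\dot X$, there is therefore a $\dot\theta$ with
$$J\dot\theta+N^{-1/2}\big(\nabla_xe_\theta(x_i)^\top\dot x_i\big)_{i\le N}=0 .$$
Take the inner product with $\nu$ and use $J^\top\nu=0$. ∎

## 4 The Slow Limit without Constant Rank

Corollary 2 calls for a description of training that remains valid at singular points.

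**Theorem 4 (Slow limit).** *Fix the data, $\theta_0$, $\eta$ and $\beta$. Suppose that (1) with $\lambda=0$ converges to $\theta_{\rm int}\in\mathcal M$, and that $\eta\|\nabla^2\mathcal L_N\|_{\rm op}<2(1-\beta)$ on the ball $\|\theta\|\le\|\theta_{\rm int}\|+1$.*

*Then, as $\lambda\to0$, the training loss is $O(\lambda)$ after $o(1/\lambda)$ steps. Every sequence $\lambda\to0$ has a subsequence along which $\theta_{\lfloor\tau/h\rfloor}\to\theta(\tau)$ locally uniformly in $\tau>0$. The limit is a Lipschitz curve in $\mathcal M$ with $\theta(0)=\theta_{\rm int}$ and*
$$\dot\theta=-\Pi_\theta\,\theta\qquad\text{for almost every }\tau.\tag{2}$$

The proof is in Appendix A.1. The constraint force $\nabla\mathcal L_N/\lambda$ need not be controlled pointwise. The energy bounds it in $L^2$, and this is enough to pass to a weak limit.

We call a Lipschitz solution of (2) in $\mathcal M$ a *slow trajectory*. At regular points, (2) is the analytic equation
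$$\dot\theta=-\theta+J^\top\nu(\tau),\qquad\nu(\tau)=K_N^{-1}J\theta .\tag{3}$$
A slow trajectory is unique for as long as it stays regular.

## 5 The Clock at a Singular Limit

Fix a generalizer $\theta_\star$. Write $J_\star=J(\theta_\star)$ and $\mathcal N=\operatorname{Ker}G_{\rm pop}(\theta_\star)$, and let $\Pi_0$ be the projection onto $\mathcal N$.

**Assumption A.** $\mathcal S(\theta_\star)=\{0\}$ and $\theta_\star\perp\mathcal N$.

The first condition is the one singled out by Theorem 1. Given the first, the second says that a *multiplier* exists, that is, a vector $\nu$ with $J_\star^\top\nu=\theta_\star$. The multipliers form an affine space of dimension $N-r(\theta_\star)$, and each has its own Hessian
$$H_\nu=I-\sum_i\nu_i\nabla^2F_i(\theta_\star).$$
Linearization does not say which of these Hessians sets the rate.

Let $\Gamma$ be a compact group of orthogonal maps that preserve $f$, possibly trivial, and put $\mathcal O=\Gamma\theta_\star$. For $a\in\mathbb R^P$ and $b\in\mathcal N$ define the second-order error
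$$\Delta_{a,b}=D_\theta f(\cdot\,;\theta_\star)a+\tfrac12D_\theta^2f(\cdot\,;\theta_\star)(b,b).$$
Call $(a,b)$ *admissible* if $b$ is a unit vector orthogonal to $\mathcal O$ at $\theta_\star$ and $\Delta_{a,b}$ vanishes at all training inputs. For an admissible pair and any multiplier,
$$b^\top H_\nu b=1+2\langle\theta_\star,a\rangle ,\tag{4}$$
so this number does not depend on $\nu$.

**Theorem 5 (Singular clock).** *Let Assumption A hold. Consider a slow trajectory that starts outside $\mathcal O$ and satisfies $\delta(\tau):=\operatorname{dist}(\theta(\tau),\mathcal O)\to0$.*

*(i) There is $\kappa\ge0$, equal to (4) for some admissible pair, such that*
$$\delta=e^{-\kappa\tau+o(\tau)},\qquad\mathcal L_{\rm pop}=O(\delta^4).$$

*(ii) If $\lambda_{\min}(K_N)\ge c\,\delta^2$ at late times for some $c>0$, then the pair and a multiplier can be chosen so that*
$$\Pi_0H_\nu b=\kappa b.\tag{5}$$

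*(iii) If moreover $\kappa>0$, then, after applying an element of $\Gamma$, the trajectory converges to $\theta_\star$. With $\xi=\theta-\theta_\star$ one has $\|\xi\|\asymp\delta$ and*
$$\xi/\|\xi\|\to b,\qquad\nu(\tau)\to\nu,\qquad\mathcal L_{\rm pop}/\|\xi\|^4\to\tfrac12\|\Delta_{a,b}\|^2_{L^2_\mu},$$
*for an admissible pair and a multiplier that solve (5).*

*Finally, if (4) is positive for all admissible pairs, every slow trajectory that starts near $\mathcal O$ satisfies $\delta\to0$.*

*Proof of (i) and of the last claim.* Fix a multiplier $\nu_0$ and let
$$\Lambda(\theta)=\tfrac12\|\theta\|^2-\tfrac12\|\theta_\star\|^2-\nu_0^\top F(\theta).$$
Both $\Lambda$ and $\nabla\Lambda$ vanish on $\mathcal O$. For $\theta\in\mathcal M$ near $\mathcal O$, let $\xi$ be $\theta$ minus its nearest point in $\mathcal O$. By symmetry, we may take that point to be $\theta_\star$ in pointwise estimates. Define
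$$g=\Pi_\theta\theta=\Pi_\theta\nabla\Lambda,\qquad R=2\Lambda/\delta^2,\qquad\chi=\|g-R\xi\|/\delta .$$
Then $g=O(\delta)$ and $R=O(1)$. By Grönwall's inequality, $\delta$ never vanishes along the trajectory.

*The error is of second order.* Expanding $F(\theta)=0$ gives
$$J_\star\xi+\tfrac12D^2F(\theta_\star)(\xi,\xi)=O(\delta^3).\tag{6}$$
Since $\operatorname{Ker}J_\star=\mathcal N$, we get $\xi-\Pi_0\xi=O(\delta^2)$, and hence $\|e_\theta\|_{L^2_\mu}=O(\delta^2)$. As $\delta\to0$, every limit point $(a,b)$ of $\big((\xi-\Pi_0\xi)/\delta^2,\ \xi/\delta\big)$ is admissible. Along the corresponding sequence, $R\to b^\top H_{\nu_0}b$ and $e_\theta/\delta^2\to\Delta_{a,b}$.

*The radial direction is almost tangent.* We claim that for some $\gamma\in(0,1]$,
$$\|\xi-\Pi_\theta\xi\|=O(\delta^{1+\gamma}).\tag{7}$$
Suppose that $\|\xi-\Pi_\theta\xi\|/\|\xi\|$ does not tend to zero as $\theta_\star+\xi\to\theta_\star$ in $\mathcal M$. By (A2), it stays bounded below along an analytic arc $\theta_\star+\xi(t)$ that lies in one stratum for $t>0$ and has $\xi(0)=0$. By (A4), $\xi'(t)\in T_\theta$. But $\xi'/\|\xi'\|$ and $\xi/\|\xi\|$ have the same limit, which is a contradiction. So the supremum of the ratio over $\|\xi\|\le t$ tends to zero with $t$. It is subanalytic, and (A2) gives (7).

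*The quotient $R$ converges.* By (7),
$$\langle\xi,g\rangle=\langle\xi,\nabla\Lambda\rangle+O(\delta^{2+\gamma})=2\Lambda+O(\delta^{2+\gamma}).$$
Since $\delta\dot\delta=-\langle\xi,g\rangle$ and $\dot\Lambda=-\|g\|^2$, we obtain almost everywhere
$$\dot\delta/\delta=-R+O(\delta^\gamma),\qquad\dot R=-2\chi^2+O(\delta^\gamma).\tag{8}$$
Here $R\ge0$, because $\Lambda$ decreases to zero.

Fix $0<c<c'$. On a late interval $[\tau_1,\tau_2]$ where $R\ge c$, the distance decays at rate at least $c/2$. So $R$ increases there by at most $O(\delta(\tau_1)^\gamma)$, and it cannot cross $[c,c']$ upward at late times. Thus $R$ has a limit $\kappa$, and (8) gives (i).

For the last claim, note that the admissible $b$ form a compact set. If (4) is positive on it, then $R\ge c>0$ on $\mathcal M$ near $\mathcal O$, and (8) gives $\delta\to0$. Parts (ii) and (iii) are proved in Appendix A.2. ∎

**Remark (Any depth and width).** Consider a fully connected network whose activation satisfies $\sigma(0)=\sigma'(0)=0$. Let the target be a narrower network of the same depth, with parameters $w_\star$ and linearly independent parameter derivatives. The parameters $z$ attached to the surplus neurons change the output by $O(\|z\|^3)$. For $N>\dim w_\star$, the point $(w_\star,0)$ is almost surely singular and satisfies Assumption A, and (4) equals $1$. It therefore attracts all nearby slow trajectories, with $\kappa=1$. A data-dependent rate arises when surplus parameters enter at second order, as in the next section.

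## 6 Exact Theory for Two-Layer Bilinear Models

### 6.1 The Grokking Time

Let $U,V\in\mathbb R^{n\times m}$ with $m\ge2n$, and let
$$\theta=W=\begin{pmatrix}U\\V\end{pmatrix},\qquad f(x;W)=\langle\phi(x),UV^\top\rangle,\qquad y_\star(x)=\langle\phi(x),M_\star\rangle .$$
We treat two cases together.

- In *matrix sensing*, $\phi(x)=x\in\mathbb R^{n\times n}$.
- In the *product network*, $x=(x',x'')\in\mathbb R^{2n}$ and $\phi(x)=x'x''^\top$. Each hidden unit multiplies a linear form in $x'$ by a linear form in $x''$.

The input law is any density with finite fourth moments. The target has rank $s$ with $1\le s<n$, and we assume
$$s(2n-s)<N<n^2 .$$

Choose bases with $M_\star=\operatorname{diag}(\Sigma,0)$, where $\Sigma$ is a positive diagonal $s\times s$ matrix. Let $\mathcal V=\operatorname{span}\{\phi(x_i)\}$ and define
$$\varrho=\min\big\{\|Y_\perp\|_{\rm op}:\ \operatorname{diag}(I_s,Y_\perp)\in\mathcal V\big\}.\tag{9}$$
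This is a semidefinite program. Its feasible points with $\|Y_\perp\|_{\rm op}\le1$ are the dual certificates of nuclear-norm minimization. Almost surely $0<\varrho<\infty$.

**Theorem 6 (Exact rate).** *Almost surely the following holds. For every $\beta\in[0,1)$, every $W_0$ of rank $2n$ and all sufficiently small $\eta$, the limit $W(\tau)=\lim_{\lambda\to0}W_{\lfloor\tau/h\rfloor}$ exists for all $\tau>0$ and interpolates the data.*

*(i) If $\varrho<1$, then as $\tau\to\infty$,*
$$\mathcal L_{\rm pop}(W(\tau))=e^{-4(1-\varrho)\tau+o(\tau)},\qquad\mathcal L_{\rm pop}(W(\tau))\asymp\lambda_{\min}\big(K_N(W(\tau))\big)^2 .$$

*(ii) If $\varrho\ge1$, then $\mathcal L_{\rm pop}$ and $\lambda_{\min}(K_N)$ both converge to positive limits.*

The proof is in Appendix A.3. It shows that in case (i) the multiplier $\nu(\tau)$ converges to a solution of (9). Training therefore selects an optimal certificate among all multipliers.

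Let $\tau_{\rm grok}(\varepsilon)=\sup\{\tau:\mathcal L_{\rm pop}(W(\tau))>\varepsilon\}$, and let $k_{\rm grok}=\tau_{\rm grok}/h$ be the corresponding iteration count. In case (i), as $\varepsilon\to0$,
$$\boxed{\ k_{\rm grok}(\varepsilon)=(1+o(1))\,\frac{1-\beta}{4\eta\lambda\,(1-\varrho)}\,\log\frac1\varepsilon\ }\tag{10}$$
The leading term does not depend on the width or the initialization. At late times, the test risk can be read off up to constant factors from the smallest eigenvalue of the training kernel.

### 6.2 The Dataset-Size Law

For $\vartheta\in(0,1)$ and $t>0$ put
$$\psi(t)=\vartheta(2-\vartheta)+\min_{u\ge0}\Big\{\frac{\vartheta(1-\vartheta)u^2}{t^2}+\frac{(1-\vartheta)^2}{\pi}\int_0^2(z-u)_+^2\sqrt{4-z^2}\,dz\Big\}.\tag{11}$$
The minimizer $u(t)$ is unique and positive, and $\psi'(t)=-2\vartheta(1-\vartheta)u(t)^2/t^3$. So $\psi$ decreases strictly from $1$ to $\vartheta(2-\vartheta)$.

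**Theorem 7 (Critical slowing down).** *Consider matrix sensing with standard Gaussian inputs. Let $n\to\infty$ with $s/n\to\vartheta$ and $N/n^2\to\alpha\in(\vartheta(2-\vartheta),1)$. Then $\varrho\to\psi^{-1}(\alpha)$ in probability.*

*Hence, with probability tending to one, case (i) of Theorem 6 holds if $\alpha>\alpha_c:=\psi(1)$, and case (ii) holds if $\alpha<\alpha_c$. As $\alpha\downarrow\alpha_c$, the data-dependent factor in (10) diverges as*
$$\frac1{1-\psi^{-1}(\alpha)}\sim\frac{2\vartheta(1-\vartheta)u(1)^2}{\alpha-\alpha_c}.$$

*Proof.* We have $\varrho\le t$ exactly when $\mathcal V$ meets the closed convex cone
$$\mathcal K_t=\{\operatorname{diag}(cI_s,Y_\perp):c\ge0,\ \|Y_\perp\|_{\rm op}\le ct\}$$
outside the origin. The subspace $\mathcal V$ is uniformly distributed among subspaces of dimension $N$.

Let $\mathsf G$ be a standard Gaussian matrix and $d_t=\mathbb E\operatorname{dist}^2(\mathsf G,\mathcal K_t)$. We apply Theorem I of Amelunxen et al. (2014). It says that the probability of a nontrivial intersection is at most $p$ if $N\le d_t-n\sqrt{8\log(4/p)}$, and at least $1-p$ if $N\ge d_t+n\sqrt{8\log(4/p)}$. It therefore suffices to show that $d_t/n^2\to\psi(t)$.

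In block form,
$$\operatorname{dist}^2(\mathsf G,\mathcal K_t)=\|\mathsf G_{12}\|^2+\|\mathsf G_{21}\|^2+\min_{c\ge0}\Big\{\|\mathsf G_{11}-cI\|^2+\sum_j\big(\sigma_j(\mathsf G_{22})-ct\big)_+^2\Big\}.$$
Substitute $c=u\sqrt{n-s}/t$ and divide by $n^2$. By the quarter-circle law, the expression converges in probability, for each $u$, to the one in (11). It is convex in $u$ and its limit is coercive, so the minima converge. The bound $\operatorname{dist}^2\le\|\mathsf G\|^2$ gives convergence of the expectations. The last claim follows from the formula for $\psi'(1)$. ∎

As $\vartheta\to0$, the minimizer in (11) tends to $2$ and $\psi(t)/\vartheta\to2+4/t^2$. In this limit $\varrho=2/\sqrt{N/(sn)-2}$, which gives the formula in the introduction.

## 7 Related Work and Limitations

**Slow dynamics.** Lyu et al. (2024) proved a transition from kernel bias to norm minimization in homogeneous networks. Boursier et al. (2025) derived (3) for gradient flow under a Morse–Bott hypothesis. That hypothesis can hold on finite stretches of a trajectory, and Corollary 2 concerns the endpoint. Kim (2026a) introduced $\mathcal S$ and left dataset-size laws open. Kim (2026b) expands the Hessian at the regularized equilibrium, allowing a rank-deficient Jacobian. Those eigenvalues describe the final linear relaxation at fixed $\lambda$, whereas we let $\lambda\to0$ first.

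**Rank and recovery.** Theorem 1(i) adapts the dimension count of Sontag (2002) and Amir et al. (2023), with the number of parameters replaced by the rank at the learned point. Zhang et al. (2024) showed that $\mathcal S=\{0\}$ characterizes recovery by the model linearized at a given target point. Yoshida et al. (2025) prove exact generalization for random interpolators. Guo et al. (2026) use a gap between training and test ranks as a diagnostic. Cooper (2021) applied Sard's theorem to generic labels. Proposition 3 varies the inputs instead, in the manner of Terracini's lemma.

**Factorized models.** Stéphanovitch and Stromme (2026) proved, without a rate, that a weighted version of (3) converges to $M_\star$ for Gaussian sensing with $N\ge Csn$. Their exclusion of expanding directions is the argument of Step 4 in Appendix A.3. For diagonal networks, Matt and Stöger (2025) found an exponent $1-\varrho$ in the dependence of the error on the initialization scale, where $\varrho$ is a null space constant. That setting has a mirror-flow structure, which extends to weight decay (Jacobs et al., 2025). Generic matrix measurements do not commute, so this structure is unavailable here. The threshold $\alpha_c$ is the known nuclear-norm phase transition (Amelunxen et al., 2014). To our knowledge, the rate in Theorem 6 and its divergence at $\alpha_c$ are new.

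**Techniques.** The quotient $R$ is modeled on the Dirichlet quotient of Foias and Saut (1984) and the control functions of Kurdyka et al. (2000). The hypothesis of Theorem 5(ii) is a form of 2-regularity (Izmailov and Solodov, 2001). The decay of Noether charges under weight decay is due to Kunin et al. (2021). The heavy-ball energy argument follows Ochs et al. (2014).

**Limitations.** For general networks we do not prove that training reaches a generalizer or that slow trajectories are unique. The exponent $4$ in Theorem 5 gives only an upper bound on the risk unless $\Delta_{a,b}\ne0$. Equation (10) describes the small-error tail, and we do not bound how its onset depends on $n$, $N$ or $W_0$. Label noise, mini-batch noise and adaptive optimizers are not treated.

## 8 Conclusion

Outside the boundary case $r=N$, a norm-minimal interpolator generalizes exactly if and only if its tangent features span fewer than $N$ dimensions. Such a point is singular, and the final approach to it is governed by second-order geometry in the population-null space. In two-layer bilinear models this multiplies the weight-decay rate by $1-\varrho$, a factor that vanishes linearly at the critical dataset size. The main open problems are a version that is uniform in $\lambda$ and the dimension, a rank criterion for discrete inputs, and the global analogue of Theorem 6 at greater depth.

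## Appendix A. Deferred Proofs

### A.1 Proof of Theorem 4

*Energy.* Let $\ell$ be the maximum of $\|\nabla^2\mathcal L_N\|_{\rm op}$ on the ball. The step-size condition lets us choose $A$ with
$$\frac{\beta}{2\eta}<A<\frac{2-\beta}{2\eta}-\frac\ell2 .$$
Put $E_k=\mathcal L_N(\theta_k)+A\|v_k\|^2$ and $w_k=\|v_k\|+\|v_{k+1}\|$. By (1),
$$\langle\nabla\mathcal L_N(\theta_k)+\lambda\theta_k,v_{k+1}\rangle\le\frac\beta{2\eta}\|v_k\|^2-\frac{2-\beta}{2\eta}\|v_{k+1}\|^2 .$$
For small $\lambda$ and steps inside the ball, Taylor's formula gives
$$E_{k+1}+\tfrac\lambda2\|\theta_{k+1}\|^2\le E_k+\tfrac\lambda2\|\theta_k\|^2-c\,w_k^2 .\tag{12}$$

*Initial layer.* Any fixed number of steps depends continuously on $\lambda$. So there is $k_0=k_0(\lambda)$ with $\lambda k_0\to0$ and $(\theta_{k_0},v_{k_0})\to(\theta_{\rm int},0)$. Near this state, (A3) and (1) give $E_k^\omega\le C(w_k+\lambda)$.

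Fix a large $C_1$, and let $k_1$ be the first $k\ge k_0$ with $E_k^\omega\le C_1\lambda$. For $k_0\le k<k_1$ we have $w_k\ge cE_k^\omega\ge cC_1\lambda$. Then (12) gives
$$E_k-E_{k+1}\ge cw_k^2-C\lambda w_k\ge c'w_kE_k^\omega .$$
By concavity, $w_k\le C(E_k^{1-\omega}-E_{k+1}^{1-\omega})$, so
$$\sum_{k_0\le k<k_1}w_k\le CE_{k_0}^{1-\omega}\to0 .$$
By induction, this bound keeps the iterates in the neighborhood where (A3) applies. It shows that $\theta_{k_1}\to\theta_{\rm int}$ and, since $w_k\ge\lambda$, that $\lambda k_1\to0$. Also $E_{k_1}=O(\lambda^{1/\omega})=o(\lambda)$.

*Compactness.* For $k\ge k_1$, induction with (12) gives $\|\theta_k\|\le\|\theta_{\rm int}\|+o(1)$ and $E_k=O(\lambda)$. Each next step has size $O(\sqrt\lambda)$, so it stays in the ball. Moreover $\sum_{k\ge k_1}\|v_k\|^2=O(\lambda)$.

Interpolate the points $\theta_{k_1+j}$ linearly at times $jh$. The derivatives of these paths are bounded in $L^2(0,\infty)$. Along a subsequence, the paths converge locally uniformly and the derivatives converge weakly. The limit $\theta(\tau)$ lies in $\mathcal M$ and starts at $\theta_{\rm int}$. The time shift $hk_1$ tends to zero.

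*The equation.* Rewrite (1) as
$$p_k:=\frac{\nabla\mathcal L_N(\theta_k)}\lambda=-\theta_k-\frac{v_{k+1}-\beta v_k}{(1-\beta)h}.$$
The step functions $p^\lambda(\tau)=p_{k_1+\lfloor\tau/h\rfloor}$ are bounded in $L^2_{\rm loc}$. They converge weakly to $-\theta-\dot\theta$, because a shift by $h$ does not change a weak limit.

By the definition of $T_\theta$, we have $\|\Pi_{\theta(\tau)}p^\lambda(\tau)\|\le\epsilon^\lambda(\tau)\|p^\lambda(\tau)\|$, where $0\le\epsilon^\lambda\le1$ and $\epsilon^\lambda\to0$ pointwise. Cauchy–Schwarz and dominated convergence give $\Pi_\theta p^\lambda\to0$ in $L^1_{\rm loc}$. Hence $\Pi_\theta(\theta+\dot\theta)=0$ almost everywhere.

At almost every time, the velocity of an absolutely continuous curve is tangent to the stratum that the curve occupies. By (A4), $\Pi_\theta\dot\theta=\dot\theta$. This proves (2), and (2) implies that the curve is Lipschitz. ∎

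### A.2 Proof of Theorem 5(ii) and (iii)

*(ii)* At late times the trajectory is regular, and
$$J^\top(\nu(\tau)-\nu_0)=\nabla\Lambda-g=O(\delta).$$
The kernel bound shows that $\nu(\tau)$ is bounded. It follows that $J_\star^\top(\nu(\tau)-\nu_0)=O(\delta)$. We may therefore write
$$\nu(\tau)-\nu_0=\delta\zeta_1+\zeta_2,\qquad\zeta_1\in\operatorname{Ran}J_\star,\quad\zeta_2\in\operatorname{Ker}J_\star^\top,$$
with $\zeta_1$ and $\zeta_2$ bounded. With $b=\xi/\delta$,
$$g/\delta=H_{\nu_0+\zeta_2}b-J_\star^\top\zeta_1+O(\delta).\tag{13}$$

Consider the polynomial
$$\Phi(b,\zeta_1,\zeta_2,R)=b^\top H_{\nu_0+\zeta_2}b-2\zeta_1^\top J_\star b-R(\|b\|^2-1),$$
with $\zeta_1,\zeta_2$ in the subspaces above. By (6), its derivatives in $\zeta_1$ and $\zeta_2$ are $O(\delta)$ along the trajectory. Its derivative in $R$ vanishes there. Together with (13), this gives
$$\Phi=R+O(\delta),\qquad\|\nabla\Phi\|\le2\chi+O(\delta).\tag{14}$$

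Since $R$ converges, (8) provides times tending to infinity along which $\chi\to0$. Pass to a convergent subsequence in (13) and apply $\Pi_0$. This gives (5) with $\nu=\nu_0+\lim\zeta_2$.

*(iii)* If $\kappa>0$, then (8) gives $\int_\tau^\infty\|\dot\theta\|\le C\int_\tau^\infty\delta\le C'\delta(\tau)$. So the trajectory converges to a point of $\mathcal O$, which we move to $\theta_\star$, and $\|\theta-\theta_\star\|\asymp\delta$. All hypotheses now hold for the trivial group, with the same $\kappa$. From here on we use $\xi,\delta,R,\chi$ for the trivial group.

Fix $0<c<\gamma\kappa$ and put $\mathcal E(\tau)=\int_\tau^\infty\chi^2+e^{-c\tau}$. By (8) and (14), $\mathcal E\le|\Phi-\kappa|+Ce^{-c\tau}$. The arguments of $\Phi$ stay in a compact set and $\Phi\to\kappa$, so (A3) holds with uniform constants at late times. Thus
$$\mathcal E^\omega\le C(\chi+e^{-c\tau/2})\le C'(-\dot{\mathcal E})^{1/2}.$$
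It follows that $\chi\le(-\dot{\mathcal E})^{1/2}\le-C'\dot{\mathcal E}\,\mathcal E^{-\omega}$, which is integrable. The vector $-\dot b$ is the component of $(g-R\xi)/\delta$ orthogonal to $b$, so $\|\dot b\|\le\chi$. Hence $b(\tau)$ converges to some $b$. By (6), $(\xi-\Pi_0\xi)/\delta^2$ converges to some $a$. This gives the limit of $\mathcal L_{\rm pop}/\|\xi\|^4$.

For the multipliers, consider the linear maps $B_\tau(z_1,z_2)=J^\top(\delta z_1+z_2)/\delta$ on $\operatorname{Ran}J_\star\times\operatorname{Ker}J_\star^\top$. They converge to
$$B(z_1,z_2)=J_\star^\top z_1+\sum_iz_{2,i}\nabla^2F_i(\theta_\star)b .$$
The kernel bound gives $\|B(z_1,z_2)\|\ge c\|z_2\|$, so $B$ is injective. By (3), $(\zeta_1,\zeta_2)$ is the least-squares solution of $B_\tau\zeta=\nabla\Lambda/\delta$, and the right side tends to $H_{\nu_0}b$. So $(\zeta_1,\zeta_2)$ converges, and with it $\nu(\tau)$. The limits satisfy (5) by the argument for (ii).

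Finally, let $t$ be tangent to the original orbit $\mathcal O$ at $\theta_\star$. Then $t\in\mathcal N$. Also $H_\nu t=0$, because $\theta-J^\top\nu$ vanishes on $\mathcal O$. Hence $\kappa\langle b,t\rangle=\langle H_\nu b,t\rangle=0$, and $(a,b)$ is admissible. ∎

### A.3 Proof of Theorem 6

Almost surely the matrices $\phi(x_i)$ are linearly independent. We identify $\nu$ with $Y=N^{-1/2}\sum_i\nu_i\phi(x_i)\in\mathcal V$. Put $\hat Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$, so that $J^\top\nu=\hat YW$ and $H_\nu b=(I-\hat Y)b$.

Let $U_\star=V_\star=\operatorname{diag}(\Sigma^{1/2},0)$, and let $\Gamma=O(m)$ act on the right. Block indices refer to the split after the first $s$ rows or columns.

The derivative of $UV^\top$ at $W_\star$ maps onto the matrices with zero $22$-block. Hence $r(W_\star)=s(2n-s)<N$, and $\mathcal O$ consists of singular points. Almost surely $\mathcal S(W_\star)=\{0\}$, which means that no nonzero matrix with zero $22$-block is orthogonal to $\mathcal V$. By duality, (9) is feasible. Its feasible points are exactly the multipliers, so Assumption A holds. Since $N<n^2$, the fresh-sample argument gives $\operatorname{diag}(I_s,0)\notin\mathcal V$, so $\varrho>0$.

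Call a nonzero $Y\in\mathcal V$ *eligible* if it is a multiplier, or if $YV=0$ for some interpolator $(U,V)$.

**Lemma 8.** *Let $z\mapsto M(z)\in\mathbb R^{n\times n}$ be a polynomial map that does not depend on the data. Almost surely, for all $z$: if $M(z)\perp\mathcal V$ and some eligible $Y$ is orthogonal to $\operatorname{Ran}DM(z)$, then $M(z)=0$.*

*Proof.* Apply Proposition 3 to the model $\langle\phi(x),M(z)\rangle$ with target zero. For matrix sensing this is the claim. For the product network it gives $M(z)^\top x_i'=0$ whenever $\nu_i\ne0$.

Almost surely, all labels are nonzero and any $n$ of the vectors $\mathbf e_1,x_1',\dots,x_N'$ are independent. It then suffices to show that $\nu$ has at least $n$ nonzero entries. For a multiplier this follows from $Y\mathbf e_1=\mathbf e_1$. Otherwise $\sum_i\nu_ix_i'(V^\top x_i'')^\top=0$, where $V^\top x_i''\neq0$ because the labels are nonzero. So the $x_i'$ with $\nu_i\ne0$ are dependent, and there are more than $n$ of them. ∎

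**Lemma 9.** *Let $\dot\Psi=A(\tau)\Psi$ with $\Psi(0)=I$. Suppose that $A(\tau)$ converges to a symmetric matrix with eigenvalues $a_1\ge a_2\ge\cdots$. Then $\sigma_1(\Psi)\cdots\sigma_j(\Psi)\ge e^{(a_1+\dots+a_j-o(1))\tau}$.*

*Proof.* Passing to the $j$th exterior power reduces the claim to $j=1$. Split a solution as $z_++z_-$, with $z_+$ in the top eigenspace of the limit and $z_-$ orthogonal to it. By the spectral gap, the cone $\|z_-\|\le\|z_+\|$ is forward invariant at late times. Inside it, $\frac d{d\tau}\log\|z_+\|=a_1+o(1)$. Since $\Psi$ is invertible, some nonzero solution lies in the cone. ∎

**Step 1: the Noether charge.** Let $Q=U^\top U-V^\top V$. Equation (3) reads $\dot W=(\hat Y-I)W$. It preserves the rank of $W$ and gives $Q(\tau)=e^{-2\tau}Q(0)$.

If $W(0)$ has rank $2n$, then $Q(0)$ has $n$ positive eigenvalues by Sylvester's law of inertia. Since $U^\top U\succeq Q$, we get $UU^\top\succeq ce^{-2\tau}I$. Together with $\|J^\top\nu\|\ge\|Y^\top U\|$, this yields
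$$\lambda_{\min}(K_N)\ge c'e^{-2\tau}\ge c''\|Q\|.\tag{15}$$
A slow trajectory that starts at rank $2n$ therefore stays regular and is unique.

**Step 2: the fitting phase.** Unregularized gradient flow from $W_0$ conserves $Q$. As in Step 1, $K_N$ stays bounded below, so $F$ decays exponentially. The flow is a linear equation for $W$ with an integrable coefficient. It thus converges to an interpolator $W_{\rm gf}$ of rank $2n$.

For $\lambda=0$, the sequence $W_k+\frac\beta{1-\beta}v_k$ is an Euler scheme for this flow, with step $\eta/(1-\beta)$ and local error $O(\eta^2)$. On bounded time intervals $v_k=O(\eta)$. So for small $\eta$, the iterates come arbitrarily close to $W_{\rm gf}$ with arbitrarily small energy $E_k$, where we now take $A=1/(2\eta)$.

Near $W_{\rm gf}$ we have $\|\nabla\mathcal L_N\|^2\ge c\mathcal L_N$. The computation in A.1 then gives
$$E_k-E_{k+1}\ge cw_k^2/\eta,\qquad\sqrt{E_k}\le Cw_k/\eta,$$
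with constants independent of $\eta$. Hence $w_k\le C(\sqrt{E_k}-\sqrt{E_{k+1}})$, and the iterates converge to an interpolator of rank $2n$ near $W_{\rm gf}$. Theorem 4 applies, and by Step 1 the limit $W(\tau)$ exists without passing to a subsequence.

**Step 3: two alternatives.** The trajectory is bounded, and all its accumulation points have $Q=0$. A generalizer with $Q=0$ satisfies $(UU^\top)^2=M_\star M_\star^\top$ and $(VV^\top)^2=M_\star^\top M_\star$. Hence $WW^\top=W_\star W_\star^\top$, so it lies in $\mathcal O$.

By Lemma 8 applied to $UV^\top-M_\star$, every singular interpolator is a generalizer. So if all accumulation points are singular, then $\delta=\operatorname{dist}(W,\mathcal O)\to0$. Otherwise, by (A3), the trajectory converges to a regular point $W_\infty$. This point is not in $\mathcal O$, so it is not a generalizer.

It remains to show that the regular alternative implies $\varrho\ge1$, and that $\delta\to0$ implies $\varrho<1$ together with the asymptotics in (i).

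**Step 4: a regular limit forces $\varrho\ge1$.** For $Y\in\mathcal V$, the quantity $\langle W,\hat YW\rangle$ is constant on $\mathcal M$. So if $W'\in\mathcal M$ and $\hat YW'=W'$, then
$$\|W\|^2-\|W'\|^2=\langle W,(I-\hat Y)W\rangle\qquad\text{for all }W\in\mathcal M.\tag{16}$$
At a regular limit, $Y(\tau)\to Y_\infty$ with $\hat Y_\infty W_\infty=W_\infty$. Since $W(0)$ has rank $2n$ and $W$ is bounded, Lemma 9 gives $\hat Y_\infty\preceq I$. By (16), $\|W_\infty\|\le\|W_\star\|$.

Suppose $\varrho<1$, and let $Y$ solve (9). Then $I-\hat Y\succeq0$, with kernel spanned by $(\mathbf e_j,\mathbf e_j)$ for $j\le s$. By (16) with $W'=W_\star$, the columns of $W_\infty$ lie in this kernel. So $U_\infty V_\infty^\top-M_\star$ has zero $22$-block and is orthogonal to $\mathcal V$. It must vanish, which contradicts Step 3.

From now on we assume $\delta\to0$.

**Step 5: admissible directions.** Write $b=(u,v)$. The condition $b\in\mathcal N$ means
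$$u_{21}=v_{21}=0,\qquad u_{11}=\Sigma^{1/2}Z,\qquad v_{11}=-\Sigma^{1/2}Z^\top$$
for some $s\times s$ matrix $Z$. Orthogonality to $\mathcal O$ means that $W_\star^\top b$ is symmetric. This gives $u_{12}=-v_{12}$, and it makes $\Sigma(Z-Z^\top)$ symmetric, which forces $Z=Z^\top$. So the first $s$ rows satisfy $u_{1\cdot}=-v_{1\cdot}$.

Regard $\Delta_{a,b}$ as a matrix. Its $22$-block is $u_{22}v_{22}^\top$. For every multiplier and admissible pair,
$$b^\top H_\nu b=1+2\|u_{1\cdot}\|^2-2\langle Y_\perp,u_{22}v_{22}^\top\rangle .$$
Take an optimal multiplier and use $2\|u_{22}v_{22}^\top\|_*\le\|b\|^2=1$. We get
$$b^\top H_\nu b\ge1-\varrho,\qquad\text{and}\qquad b^\top H_\nu b\ge1\ \text{ if }\Delta_{a,b}=0 .\tag{17}$$

**Step 6: the kernel collapses quadratically.** Since $\mathcal O$ is singular, $\lambda_{\min}(K_N)\le C\delta^2$. Suppose that $\lambda_{\min}(K_N)=o(\delta^2)$ along a sequence of times. Rotate each point so that its nearest point in $\mathcal O$ is $W_\star$, and extract an admissible limit $(a,b)$.

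There are unit vectors $\nu_j$ with $J_\star^\top\nu_j+\hat Y_j\xi_j=o(\delta_j)$. Any limit $Y\neq0$ of the $Y_j$ satisfies $\hat YW_\star=0$ and $\Pi_0\hat Yb=0$. So $Y$ is eligible, and it is orthogonal to the range of the derivative of $(a,b)\mapsto\Delta_{a,b}$ on $\mathbb R^P\times\mathcal N$. Lemma 8 gives $\Delta_{a,b}=0$, and hence $u_{22}v_{22}^\top=0$.

By (15), $Q=o(\delta^2)$ along the sequence. The term of order $\delta$ in $Q$ gives $\Sigma Z+Z\Sigma=0$ and $u_{12}=0$. So only the $22$-blocks of $u$ and $v$ can be nonzero. The $22$-block of $Q$ has no linear term, and it gives $u_{22}^\top u_{22}=v_{22}^\top v_{22}$. Therefore
$$\|u_{22}^\top u_{22}\|^2=\|u_{22}v_{22}^\top\|^2=0 .$$
This forces $b=0$, a contradiction. Hence $\lambda_{\min}(K_N)\asymp\delta^2$, and Theorem 5(ii) applies.

**Step 7: the rate is positive.** Suppose $\kappa=0$, and take $(a,b)$ and $\nu$ from (5). By (4), the pair lies on the paraboloid
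$$\{(a,b)\in\mathbb R^P\times\mathcal N:\ \|b\|^2+2\langle W_\star,a\rangle=0\}.$$
This is a polynomial graph that does not depend on the data. By (5), $\Pi_0\hat Yb=b$, so the differential of $\langle Y,\Delta_{a,b}\rangle$ at our pair is
$$\langle W_\star,da\rangle+\langle b,db\rangle .$$
It vanishes on the tangent space of the paraboloid. Lemma 8, applied to $\Delta$ restricted to the paraboloid, gives $\Delta_{a,b}=0$. Then (17) gives $\kappa\ge1$, a contradiction.

**Step 8: the rate is $1-\varrho$.** By Theorem 5(iii), $Y(\tau)$ converges to a multiplier $Y=\operatorname{diag}(I_s,Y_\perp)$. The spectrum of $\hat Y-I$ contains $s$ zeros and the further eigenvalue $\|Y_\perp\|_{\rm op}-1$. Apply Lemma 9 with $j=s+1$. Since $W(0)$ has rank $2n$, $W$ is bounded, and every point of $\mathcal O$ has rank $s$,
$$e^{-\kappa\tau+o(\tau)}=\delta\ \ge\ \sigma_{s+1}(W)\ \ge\ e^{-(1-\|Y_\perp\|_{\rm op})\tau-o(\tau)} .$$
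Thus $\kappa\le1-\|Y_\perp\|_{\rm op}\le1-\varrho$. The reverse inequality is (17). So $\kappa=1-\varrho$, the limiting multiplier solves (9), and $\varrho<1$ because $\kappa>0$.

Since $\varrho>0$, we also have $\kappa<1$, and (17) gives $\Delta_{a,b}\ne0$ for the limiting pair. Theorem 5(iii) and Step 6 now yield
$$\mathcal L_{\rm pop}\asymp\delta^4\asymp\lambda_{\min}(K_N)^2,\qquad\delta=e^{-(1-\varrho)\tau+o(\tau)} .\qquad∎$$
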